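# The additive price of online binary search trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lazy trees of Kalai and Vempala serve $t$ accesses to $n$ keys at the cost of the best static tree plus $\mathrm{poly}(n)\sqrt t$. We ask what the true surcharge is, how much of it is due to rotations, and what randomness buys. With free rotations it is $\Theta(\sqrt{nt})$. Paying for rotations raises it by at most a factor $O(\log^2 n)$. Both bounds are attained in polynomial time. Without randomness the surcharge is not even constant per access: on long sequences it is $(1\pm o(1))\log_2\log_2 n$ per access, whether or not rotations are free.

## 1 Introduction

Write $\mathrm{depth}_T\in\mathbb R^n$ for the vector of depths in a binary search tree $T$ on $[n]=\{1,\dots,n\}$, with the root at depth 1. We study the following problem:

> In each period $j=1,\dots,t$, hold a tree $T_j$, receive a key $i_j$, and pay $\mathrm{depth}_{T_j}(i_j)$. Then turn $T_j$ into $T_{j+1}$, paying $\lambda$ for each rotation.

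The algorithm chooses $T_1$, and the accesses do not depend on its coins. Let $a_i$ be the total number of accesses to $i$. The best static tree pays
$$\text{min-cost}_t=\min_T\ a\cdot \mathrm{depth}_T .$$
The *regret* of an algorithm is its expected cost minus $\text{min-cost}_t$. Throughout, $n\ge2$, logarithms are in base 2, and $O(\cdot)$ hides absolute constants.

Kalai and Vempala [12] treated this problem as online linear optimization. Their lazy trees have regret $O(n^2\sqrt t)$, later improved to $O(n^{3/2}\sqrt t)$ [13], and at that scale the rotations can be neglected. These bounds come from the diameter of the set of all depth vectors. They leave open what an online tree really has to pay, whether rotations matter at that smaller scale, and how much a tree loses by not tossing coins.

The table shows our answers for long sequences. We know of no earlier lower bound for this regime that grows with $n$. Section 4 explains the middle column.

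| Setting | From earlier work | This paper |
|---|---|---|
| randomized, $\lambda=0$ | $O(\sqrt{nt}\,\log n)$ | $\Theta(\sqrt{nt})$ |
| randomized, $\lambda=1$ | $O(n^{3/2}\sqrt t)$; $O(n\sqrt{t\log n})$ with one expert per tree | $O(\sqrt{nt}\log^2 n)$ and $\Omega(\sqrt{nt})$ |
| deterministic, $\lambda\in\{0,1\}$ | at most $t(\log\log n+O(1))$ | $(1\pm o(1))\,t\log\log n$ |

### 1.1 Regularized trees

Let $P$ be the convex hull of the depth vectors. Its points, which we call *fractional trees*, are the expected depth vectors of random trees. The idea is to describe them in coordinates in which the best tree is short.

Split $[n]$ into two intervals whose sizes differ by at most one, and recurse down to single keys. Call all the intervals so obtained, including $[n]$, *blocks*. For a vector $z$ indexed by blocks, let
$$(\Phi z)_i=\sum_{B\ni i}z_B,\qquad Z=\{z:\Phi z\in P\}.$$
Let $c_j$ be the unit vector of key $i_j$, let $c_{1\ldots j}=c_1+\dots+c_j$, and let $c_{1\ldots j}(B)$ be the sum of its coordinates in $B$. Put
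$$\sigma_j(B)=\sqrt{1+c_{1\ldots j}(B)},\qquad F_j(z)=c_{1\ldots j}\cdot\Phi z+\tfrac12\sum_B\sigma_j(B)\,z_B^2 .$$

> **Regularized trees RT.** In period $j$:
> 1. Let $z^j$ minimize $F_{j-1}$ over $Z$.
> 2. Use a random tree whose expected depth vector is $\Phi z^j$.

**Theorem 1.** *If rotations are free, then for every sequence of $t\ge n$ accesses,*
$$E[\text{RT's cost}_t]\le\text{min-cost}_t+O(\sqrt{nt}).$$

### 1.2 Recursively lazy trees

RT may rebuild the whole tree in every period. To save rotations, we let each subtree decide for itself when to change.

Call a tree *balanced* if the subtree of every child has at most half the size of its parent's subtree. For every nonempty interval $I\subseteq[n]$ we simulate a process $A(I)$, with its own coins, that holds a tree $T(I)$ on $I$. It follows one of $|I|+1$ *options*:

- Option $0$ is a fixed balanced tree.
- Option $r\in I$ has root $r$ and subtrees $T(I_{<r})$ and $T(I_{>r})$.

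The real tree is $T([n])$.

Let $m=|I|$. Any tree on $I$ can be turned into any other with fewer than $2m$ rotations [4]. For an access to $i\in I$ we define losses and charges, from short intervals to long ones.

- The *loss* $\ell_0$ of option 0 is the depth of $i$ in the balanced tree.
- The loss $\ell_r$ of option $r\in I$ is 1 plus the charge of the process on the side of $r$ that contains $i$. If $r=i$, it is just 1.
- The *charge* of $A(I)$ is the loss of its current option, unless it redraws its option after this access. In that case the charge is $2\lambda m$ plus the depth at which $i$ was found in $T(I)$.

> **Recursively lazy trees RLT.** Each $A(I)$ starts with option 0 and sets $\mu:=3\lambda|I|$. After the $w$th access to a key of $I$:
> 1. If $w<\mu$, do nothing.
> 2. If $w=4^k\mu$ for an integer $k\ge0$, set $\epsilon:=2^{-k}$, give every option weight 1, and redraw uniformly.
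> 3. Otherwise, multiply the weight of each option $r$ by $\beta_r=e^{-\epsilon\ell_r/\mu}$. With probability $1-\beta_{\text{current}}$, redraw in proportion to the new weights.

**Theorem 2.** *For every integer $\lambda\ge1$ and every sequence of $t\ge n$ accesses, with rotations included,*
$$E[\text{RLT's cost}_t]\le\text{min-cost}_t+O\big(\sqrt{\lambda nt}\,\log^2n\big).$$

Since $t\le\text{min-cost}_t$, for $\lambda=1$ the bound is at most $(1+\epsilon)\,\text{min-cost}_t+O(n\log^4 n)/\epsilon$, simultaneously for all $\epsilon>0$.

In each period RLT rebuilds at most one subtree, and that subtree is rooted on the search path. The rebuild takes a number of pointer moves linear in its size. So the theorem also holds when pointer moves are charged, by increasing $\lambda$ by a constant factor.

Theorem 1 is optimal, and Theorem 2 is optimal up to the factor $\log^2n$:

**Theorem 3.** *Let $\lambda\ge1$ be an integer and $t\ge\lambda n$. Every randomized algorithm has regret at least $\sqrt{\lambda nt}/17$ on some sequence of length $t$. The bound for $\lambda=1$ holds even if rotations are free.*

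### 1.3 Deterministic trees

A deterministic tree loses a constant per access already for two keys, since the adversary can always request the lower one. One might expect a constant to be the worst case for all $n$. That is so when keys are stored only at the leaves, by the coding theorem of Gilbert and Moore [10]. It is false for ordinary search trees.

**Theorem 4.** *Let $n\ge16$. For every deterministic algorithm, even with free rotations, and every $t$, some sequence of length $t$ forces regret at least*
$$t\,(\log\log n-\log\log\log n-4).$$
*For $\lambda=1$, there is a deterministic algorithm with regret at most $t\,(\log\log n+4)+n^2$.*

The new part is the lower bound, and its reason is geometric. There is a fractional tree such that every actual tree is deeper than it, by nearly $\log\log n$, at some key.

## 2 Analysis

Fix the access sequence. Let $T^*$ be an optimal static tree in which every subtree with no accessed key is balanced. Rebalancing such subtrees does not change the cost, so $T^*$ exists. For a node $v$ of $T^*$, let $s(v)$ be the size of its subtree and $W(v)$ the number of accesses to that subtree. Then
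$$\text{min-cost}_t=\sum_vW(v).\tag{1}$$
We will bound the regret of each algorithm by a weighted sum of the numbers $\sqrt{1+W(v)}$, so we begin with these.

### 2.1 The shape of the best tree

The first lemma is a standard fact about optimal trees; see, e.g., [11].

**Lemma 1.** *If $u$ is a grandchild of $v$ in $T^*$, then $W(u)\le W(v)/2$.*

*Proof.* Let $p$ be the parent of $u$. If $u$ and $p$ are children on the same side, rotate $p$ above $v$. Otherwise, rotate $u$ up twice. In both cases every key in the subtree of $u$ rises. The only keys that sink are those in the subtree of $v$ but not in that of $p$, and they sink by one. By optimality, $W(u)\le W(v)-W(p)\le W(v)-W(u)$. □

**Lemma 2.** *Let $V_k=\{v:2^k\le s(v)<2^{k+1}\}$. For $t\ge n$,*
$$\sum_{v\in V_k}\sqrt{1+W(v)}\le11\sqrt{nt/2^k}.$$

*Proof.* A node of $V_k$ has at most one child in $V_k$, so $V_k$ splits into maximal downward paths. The tops of these paths have disjoint subtrees. Hence there are at most $n/2^k$ paths, and the weights of their tops sum to at most $t$.

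Each path contains at most one node of weight zero, because the subtree of such a node is balanced. By Lemma 1, the other nodes of a path with top $v$ contribute at most
$$\sqrt2\cdot\frac{2}{1-2^{-1/2}}\sqrt{W(v)}\le10\sqrt{W(v)}.$$
By Cauchy–Schwarz, the total is at most $10\sqrt{nt/2^k}+n/2^k$. □

### 2.2 Regularization lemmas

Write $a(B)=c_{1\ldots t}(B)$.

**Lemma 3.** *For every $z\in Z$,*
$$\sum_{j=1}^tc_j\cdot\Phi z^j\le a\cdot\Phi z+\sum_B(1+z_B^2)\sqrt{1+a(B)}.$$

*Proof.* Let $f_j=\min_ZF_j$, so $f_0\ge0$. Take any $y\in Z$ and put $d=y-z^j$. Since $z^j$ minimizes the quadratic $F_{j-1}$ over a convex set,
$$F_{j-1}(y)\ge f_{j-1}+\tfrac12\sum_B\sigma_{j-1}(B)d_B^2 .$$
Also $F_j(y)\ge F_{j-1}(y)+c_j\cdot\Phi y$, and $c_j\cdot\Phi y=c_j\cdot\Phi z^j+\sum_{B\ni i_j}d_B$. Minimizing over each $d_B$ separately gives
$$f_j\ge f_{j-1}+c_j\cdot\Phi z^j-\sum_{B\ni i_j}\frac1{2\sigma_{j-1}(B)}.$$
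Sum over $j$. Block $B$ contributes $\frac12\sum_{w=1}^{a(B)}w^{-1/2}\le\sqrt{a(B)}$ to the last term. The lemma follows from $f_t\le F_t(z)$. □

**Lemma 4.** *For $t\ge n$, there is a $z$ with $\Phi z=\mathrm{depth}_{T^*}$ and*
$$\sum_B(1+z_B^2)\sqrt{1+a(B)}=O(\sqrt{nt}).$$

*Proof.* Every block $B$ is an interval. So it has a unique shallowest key $\mathrm{top}(B)$ in $T^*$, and it lies in the subtree of that key. Set $z_{[n]}=1$. For any other block $B$, let $B^+$ be the block from which it was split, and set
$$z_B=\mathrm{depth}_{T^*}(\mathrm{top}(B))-\mathrm{depth}_{T^*}(\mathrm{top}(B^+)).$$
The sums telescope, so $\Phi z=\mathrm{depth}_{T^*}$. The block $[n]$ contributes $2\sqrt{1+t}$.

For $B\ne[n]$, let $v=\mathrm{top}(B^+)$. Then $\mathrm{top}(B)$ is a descendant of $v$ at distance $z_B\ge 0$. We claim that
$$(1+z_B^2)\sqrt{1+a(B)}=O\Big((1+\log s(v))^2\sqrt{1+W(v)}\Big).\tag{2}$$

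If $a(B)\ge1$, then Lemma 1 gives $1+a(B)\le2\cdot2^{-\lfloor z_B/2\rfloor}W(v)$, so the left side is $O(\sqrt{W(v)})$.

If $a(B)=0$, the left side is $1+z_B^2$. A downward path from $v$ has at most $2+2\log(1+W(v))$ nodes of positive weight, by Lemma 1. It has at most $1+\log s(v)$ nodes of weight zero. This bounds $z_B$, and (2) follows because $\log^2x=O(\sqrt x)$ for $x\ge1$.

The blocks with top $v$ all contain $v$ and have size at most $s(v)$, so there are at most $2+\log s(v)$ of them. Each is $B^+$ for at most two blocks $B$. Summing (2) and applying Lemma 2, we get
$$O\Big(\sum_{k\ge0}(k+1)^3\sqrt{nt/2^k}\Big)=O(\sqrt{nt}).\qquad\square$$

### 2.3 Interval lemmas

Fix an interval $I$ of size $m$. Let $\mu=3\lambda m$ and $g=\log(2m)$. Note that $g$ bounds both $\ln(m+1)$ and the height of a balanced tree on $I$.

Induction on $m$ gives three facts:

- The charge of $A(I)$ covers the search in $T(I)$ and the rotations needed to update $T(I)$.
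- Every loss and every charge lies in $[0,\mu]$.
- The charge is at most the loss of the current option, plus $\mu$ if there is a redraw.

*Epoch $k$* consists of the accesses to $I$ numbered $4^k\mu+1,\dots,4^{k+1}\mu$. The last epoch may be incomplete.

**Lemma 5.** *Let $L_r$ be the total loss of option $r$ in epoch $k$. For every fixed option $r$, the expected charge of $A(I)$ in that epoch is at most*
$$(1+3\cdot2^{-k})\,E[L_r]+5\mu g2^k.$$

*Proof.* Condition on the coins of all proper subintervals. This fixes the losses.

We first check that the current option is distributed according to the normalized weights $p$. This holds at the start of the epoch. If it holds before an update, put $\bar\beta=\sum_rp_r\beta_r$, so that the new normalized weights are $p'_r=p_r\beta_r/\bar\beta$. Afterwards option $r$ has probability $p_r\beta_r+(1-\bar\beta)p'_r=p'_r$, as required.

Let $\bar\ell=\sum_rp_r\ell_r$ and $\epsilon=2^{-k}$. By convexity, $\bar\beta\le1-(1-e^{-\epsilon})\bar\ell/\mu$. For the analysis, apply the weight update to the last access of the epoch too. The total weight starts at $m+1$ and ends at no less than $e^{-\epsilon L_r/\mu}$. Taking logarithms and using $\epsilon/(1-e^{-\epsilon})\le1+\epsilon$,
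$$\sum\bar\ell\le(1+\epsilon)(L_r+\mu g/\epsilon).$$

Step 3 redraws with probability $1-\bar\beta\le\epsilon\bar\ell/\mu$, which adds at most $\epsilon\bar\ell$ to the expected charge. The redraw that ends the epoch adds at most $\mu$. So the expected charge is at most $(1+\epsilon)^2(L_r+\mu g/\epsilon)+\mu$. Finally, $(1+\epsilon)^2\le1+3\epsilon\le4$. □

**Lemma 6.** *Let $C(I)$ be the expected total charge of $A(I)$, with $C(\emptyset)=0$, on a sequence with $w$ accesses to $I$. Then $C(I)\le16wg$, and for every $r\in I$,*
$$C(I)\le w+C(I_{<r})+C(I_{>r})+O(g\sqrt{\mu w}).$$

*Proof.* If $w<\mu$, then $C(I)\le wg\le g\sqrt{\mu w}$, and both claims hold. So let $w\ge\mu$. The first $\mu$ accesses are charged at most $2\mu g\le2g\sqrt{\mu w}$. The epochs that occur satisfy
$$\sum_k2^k\le2\sqrt{w/\mu}.\tag{3}$$
Lemma 5 with option 0 now gives $C(I)\le4wg+12g\sqrt{\mu w}\le16wg$.

Next take $r\in I$. Its expected loss over the whole sequence is exactly $w+C(I_{<r})+C(I_{>r})$. By the end of epoch $k$, the two sides of $r$ have received at most $4^{k+1}\mu$ accesses in all. Apply the first claim to both sides, on that prefix of the sequence. It shows that in epoch $k$,
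$$E[L_r]\le17g\cdot4^{k+1}\mu .$$
So by Lemma 5 the expected charge in epoch $k$ is at most $E[L_r]+O(\mu g2^k)$. Summing with (3) completes the proof. □

### 2.4 Performance guarantees

*Proof. (of Theorem 1)* The expected cost of RT is $\sum_jc_j\cdot\Phi z^j$. Apply Lemma 3 to the vector from Lemma 4. □

RT can be implemented through the usual dynamic program [14]. Take a variable $f(I,r)\ge0$ for the probability that $I$ is the key set of a subtree with root $r$. Require $\sum_rf([n],r)=1$. For every other $I$, require that $\sum_rf(I,r)$ equal the sum of $f(I',r')$ over the pairs in which $I$ is one side of $r'$ in $I'$.

Choosing roots from the top down, in proportion to $f$, gives a random tree with expected depths $\sum_{I\ni i}\sum_rf(I,r)$. Every point of $P$ arises in this way. So each period of RT is a convex quadratic program with $O(n^3)$ variables. Computing each coordinate of $\Phi z^j$ to within $1/j^2$ takes polynomial time and adds $O(1)$ to the regret.

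*Proof. (of Theorem 2)* The expected cost of RLT is at most $C([n])$. Apply Lemma 6 to the key set of every subtree of $T^*$, with $r$ its root. By (1),
$$C([n])\le\text{min-cost}_t+O\Big(\sum_v\log(2s(v))\sqrt{\lambda s(v)W(v)}\Big).$$
By Lemma 2, the nodes of $V_k$ contribute $O((k+1)\sqrt{\lambda nt})$. Sum over $0\le k\le\log n$. □

Simulating all the processes takes $O(n^3)$ arithmetic operations per access.

*Proof. (of Theorem 3)* Let $K$ be the largest power of two with $n':=3K-1\le n$, so that $K>n/6$. We define $2^K$ trees.

The keys $3,6,\dots,3(K-1)$ form a perfect tree. Each of its $K$ external slots holds a pair $\{3p+1,3p+2\}$, with either key on top. Keys larger than $n'$ hang below $n'$. Every level of the tree on $[n']$ is full except the last. So all $2^K$ trees give $[n']$ the same average depth $\bar d$, and no tree gives it a smaller one.

The access sequence has $t'=\lfloor t/\lambda\rfloor\ge n$ batches of length $\lambda$, followed if necessary by one shorter batch. Each batch repeats one independent uniform key of $[n']$.

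A rotation changes each depth by at most one. So a rotation inside a batch saves at most $\lambda$ on that batch, which is no more than it costs. For $\lambda=1$ there are no rotations inside batches. Hence a batch costs at least its length times the depth of its key at the start of the batch. Any algorithm therefore has expected cost at least $t\bar d$.

A uniformly random one of the $2^K$ trees has expected cost exactly $t\bar d$. In hindsight, put on top of each pair the key with more full batches. This saves $\lambda|X|/2$ on the pair, where $X$ is the difference between the two counts. It does not affect the expected cost of the short batch.

The variable $X$ is a sum of independent symmetric variables in $\{0,\pm1\}$, with variance $\tau^2=2t'/n'\ge2$. So $E[X^4]\le\tau^2+3\tau^4\le4\tau^4$, and Hölder's inequality gives $E|X|\ge\tau^3/\sqrt{E[X^4]}\ge\tau/2$. The regret, averaged over sequences, is at least
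$$\frac{\lambda K\tau}4\ge\lambda\sqrt{\frac{Kt'}{24}}\ge\frac{\lambda\sqrt{nt'}}{12}\ge\frac{\sqrt{\lambda nt}}{17}.\qquad\square$$

## 3 Rounding fractional trees

A randomized algorithm can play any point of $P$, while a deterministic one must play a tree. The following parameter measures the difference.

**Definition 1.** *The rounding gap is*
$$\gamma_n=\max_{x\in P}\ \min_T\ \max_i\ \big(\mathrm{depth}_T(i)-x_i\big).$$

**Lemma 7.** *With free rotations, the optimal worst-case regret of a deterministic algorithm is at least $\gamma_nt$. For $t\ge n$ it is at most $\gamma_nt+O(\sqrt{nt})$.*

*Proof.* Let $x$ attain the maximum. In each period, request a key $i$ with $\mathrm{depth}_{T_j}(i)\ge x_i+\gamma_n$. Since the algorithm is deterministic, this sequence can be fixed in advance. The algorithm pays at least $a\cdot x+\gamma_nt$, and $a\cdot x\ge\text{min-cost}_t$ because $x$ is an average of depth vectors.

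For the upper bound, replace step 2 of RT by a tree whose depths exceed $\Phi z^j$ by at most $\gamma_n$, and use Lemmas 3 and 4. □

To bound $\gamma_n$ from below, we build a multiway tree in which every node has one child too many. A random tree spreads this excess so thinly that no key notices it. A single tree has to round up at every level.

**Lemma 8.** *Let $b,h\ge1$ be integers and $q=2^b$. If $h\le q$ and $(q+1)^h\le n$, then $\gamma_n\ge\log h-2$.*

*Proof.* Let $N=(q+1)^h$. A key $i<N$ has *rank* $k\in\{1,\dots,h\}$ if $(q+1)^{h-k}$ is the largest power of $q+1$ dividing $i$. The keys below $N$ form a complete $(q+1)$-ary search tree. Each of its nodes on level $k$ holds $q$ keys of rank $k$.

*The fractional tree.* Replace each multiway node by a random binary tree on its $q$ keys, as follows. Take the perfect shape with $q-1$ nodes and $b$ levels, and add one node in a uniformly random one of its $q$ external slots. Label the nodes in order, and attach the $q+1$ children in order. Finally, hang the keys $N,\dots,n$ in the rightmost slot of the whole tree.

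Suppose slot $p$ is chosen at some multiway node. Within that node, the $p$th key has depth $b+1$, and the other keys have depth at most $b$. Children $p$ and $p+1$ lie below $b+1$ of the node's keys, and the other children lie below $b$. So each multiway node on the way to a key adds at most $b+2/q$ to its expected depth. The expected depth vector $x\in P$ therefore satisfies
$$x_i\le kb+2k/q\le kb+2\qquad\text{for every key $i$ of rank $k$.}\tag{4}$$

*A single tree.* Suppose that, for some integer $e\ge0$, a tree $T$ gives every key of rank $k$ depth at most $kb+e$, for all $k$. We show that $2^e\ge h+1$.

Give the root of $T$ the address $1/2$. If a node at depth $d$ has address $y$, give its left and right children the addresses $y-2^{-d-1}$ and $y+2^{-d-1}$. Addresses lie in $(0,1)$ and increase with the key, and an address at depth $d$ is a multiple of $2^{-d}$. Let $y_i$ be the address of key $i$ for $0<i<N$, and set $y_0=0$ and $y_N=1$.

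For $0\le k\le h$, let $u_k=2^{-kb-e}$. Consider the points $y_i$ with $i$ a multiple of $(q+1)^{h-k}$. Apart from the two endpoints, they belong to keys of rank at most $k$, so all of them are multiples of $u_k$. Hence the smallest gap between consecutive ones is $G_ku_k$ for a positive integer $G_k$.

Each gap at stage $k-1$ is made up of $q+1$ gaps at stage $k$, and $u_{k-1}=qu_k$. Thus
$$G_{k-1}\ge\frac{q+1}{q}\,G_k>G_k .$$
As these are integers, $G_0\ge G_h+h\ge h+1$. But the only gap at stage 0 is $[0,1]$, so $G_0=2^e$.

Now take $e=\lfloor\log h\rfloor$, for which $2^e\le h$. Every tree must then have a key, of some rank $k$, at depth at least $kb+e+1>kb+\log h$. Comparing with (4) proves the lemma. □

*Proof. (of Theorem 4)* For the lower bound, take $b=\lceil\log\log n\rceil$ and $h=\lfloor\log n/(b+1)\rfloor$. For $n\ge16$ we have $1\le h\le q$ and $(q+1)^h\le2^{(b+1)h}\le n$. Also $h\ge\log n/(4\log\log n)$. Lemma 8 gives $\gamma_n\ge\log\log n-\log\log\log n-4$, and Lemma 7 turns this into the stated regret.

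The upper bound follows classical lines [1, 17]. At the start, and after every $n$th access, give each key a weight equal to $n$ plus its current count. Rebuild the tree by recursively taking a weighted median as the root. The rotations cost at most $2t$ in all. A key that holds a fraction $p$ of the weight gets depth at most $1+\log(1/p)$.

Suppose period $j$ brings the $k$th access to some key. At the last rebuild that key had weight at least $k$, and the total weight was at most $n^2+j-1$. So the searches cost at most
$$t+\log\binom{n^2+t-1}{t}+\log\frac{t!}{\prod_ia_i!}\le2t+n^2+\log\frac{t!}{\prod_ia_i!}.$$

Let $\kappa=\sum_i2^{-\mathrm{depth}_{T^*}(i)}$. Each level of $T^*$ contributes at most $1/2$, and so do all the levels beyond $\lceil\log n\rceil$ together. Hence $\kappa\le1+\frac12\log n\le\log n$. By the multinomial theorem,
$$\frac{t!}{\prod_ia_i!}\,2^{-\text{min-cost}_t}\le\kappa^t .$$
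The total cost is therefore at most $\text{min-cost}_t+t\log\log n+4t+n^2$. □

The same lower bound applies to a randomized algorithm if the adversary can see its current tree.

## 4 Conclusions and Related Work

Splay trees [19] are statically optimal up to a constant factor. Blum, Chawla and Kalai [3] studied the stronger goal of a ratio $1+\epsilon$. For trees it can be reached by running weighted majority with switching costs [2] on all the trees, of which there are fewer than $4^n$. This gives an additive term $O(n^2/\epsilon)$, or regret $O(n\sqrt{t\log n}+n^2)$. Kalai and Vempala [12, 13] obtained the ratio $1+\epsilon$ efficiently. Theorem 2 makes the additive term nearly linear in $n$.

For free rotations, the closest work is that of Rahmanian and Warmuth [18], who run Component Hedge [15] on the dynamic program. A tree uses $n$ of $O(n^3)$ components, so the standard bound for that algorithm is $O(\sqrt{n\log n\cdot\text{min-cost}_t}+n\log n)$. For $t\ge n$ this is $O(\sqrt{nt}\log n)$. It does not account for rotations.

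Several of our tools are borrowed.

- The regularizer of RT and the argument of Lemma 3 are those of adaptive gradient methods [5, 16]. Multiscale coordinates have been used in online regression [8].
- Running one learner at each decision point, and adding up regrets along the comparator, is the idea of counterfactual regret minimization [21].
- The lazy redraw in RLT is the shrinking dartboard of Geulen, Vöcking and Winkler [9].
- Dyadic addresses come from alphabetic coding [10, 20].
- The upper bound in Theorem 4 combines the known entropy bounds for search trees [1, 17] with adaptive coding, as in [7]. See also [6] for lower bounds on the optimal static cost in terms of entropy. These bounds leave a slack of about $\log\log n$, and Lemma 8 shows that no deterministic online algorithm can recover more than a vanishing fraction of it.

Three things remain unsettled. First, we do not know whether paid rotations force any factor beyond $\sqrt{nt}$. Our analysis pays separately for each of the $\log n$ subtree sizes, because it rebuilds a whole subtree when its root changes. Second, our bounds on $\gamma_n$ differ by $\log\log\log n+O(1)$. Third, our randomized algorithms spend polynomial time per access on bookkeeping, which the cost model does not charge, while lazy trees recompute only rarely. It would be good to reach regret near $\sqrt{nt}$ with little computation beyond the searches themselves.
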